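# Self-organized criticality at a continuous synchronization threshold in plastic networks of stochastic conductance-based neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ noisy Hodgkin–Huxley or FitzHugh–Nagumo neurons, coupled all to all, whose synapses start from a common strength. Each synapse follows a local rule with learning rate $\epsilon$: it grows under a small drive $\eta$ and is depressed by the covariance of the two cells it joins. We follow the weights over times of order $1/(\epsilon\eta)$, for $1/N\ll\eta\ll1/\log N$ and $\epsilon\le 1/(N\log N)$.

The McKean–Vlasov–Fokker–Planck equation has two thresholds, marking the loss of global stability and the onset of linear instability of the asynchronous state. If the second lies between the initial and the maximal weight, we prove that the weights are driven, in mean square, into the interval between the two. When the thresholds coincide (a continuous transition), the weights converge to the critical coupling, which does not appear in the rule. The power of the population signal then rises from $O(1/N)$ to $\eta$. If the critical point is a globally attracting Hopf point, the normalized autocorrelation of this signal tends to an undamped cosine.

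For every cell with a sigmoidal response curve, we verify these conditions on an open set of applied currents and slow inhibitory synapses with a distant reversal potential. No closure of the moment hierarchy is assumed.

**Key words.** Conductance-based neural models. Synaptic plasticity. Self-organized criticality. Mean-field limits. Hopf bifurcation. Stochastic differential equations.

## 1 Introduction

A large population of noisy neurons can fire asynchronously or take part in a collective rhythm, according to the strength of its synapses. The synapses are in turn modified by the activity. It is natural to ask which phase such a population selects when it is left to itself.

Gandolfo, Rodriguez and Tuckwell [1] adapted the Klimontovich method to conductance-based neurons with plastic couplings. After factorizing the pair correlations, they arrived at McKean–Vlasov–Fokker–Planck (MVFP) equations of the kind justified in [2,3]. They saw numerically that plasticity can create a rhythm, and they proposed these equations as a route to phase transitions and bifurcations. They regarded such an analysis of the stochastic network itself as out of reach.

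Here we carry out such an analysis. In [1], a weight is built from two variables attached to single cells. We let each synapse integrate the covariance of its two cells. In a stationary state, this is exactly the quantity that the Klimontovich closure sets to zero. The synapses therefore feel nothing at leading order until the asynchronous state is about to fail, and we prove that this is enough for them to locate a continuous transition.

The idea that neural tissue is an instance of self-organized criticality [4], possibly at the edge of synchronization [5], has been widely explored. Bornholdt and Röhl [6] showed by simulation that pair correlations can serve as a local order parameter in binary networks. Magnasco, Piro and Cecchi [7] found that an anti-Hebbian rule makes a linear network marginally stable. Moreau and Sontag [8] studied self-tuning to a bifurcation in low-dimensional systems. Our feedback mechanism comes from these works. Other analytical treatments use simplified units with mean field or moment closures [9,10]. Proofs of self-organized criticality exist for forest fires, Curie–Weiss spins and activated random walks [11–13].

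Mean field descriptions of adaptive networks have been developed on bounded time intervals [14–17]. Slow plasticity has been averaged rigorously for a fixed number of cells [18], and formally for large recurrent networks [19]. Our problem involves about $N^2$ weights over times much longer than $N$, and the network spends that time at the very point where linear stability is lost. We know of no earlier proof of self-organized criticality for conductance-based neurons.

The proof rests on two estimates. The first says that, once their responses to their own inputs are subtracted, two cells have covariance $O(1/N)$, whatever the collective dynamics. The second says that a finite network leaves an unstable asynchronous state within a time $O(\log N)$ with probability bounded below. A network that did not do so would have to respond to a weak stimulus before receiving it.

Section 2 describes the model and states the main theorem, which is proved in section 3. In section 4, its hypotheses are verified for a class of networks with slow inhibition. Section 5 concludes.

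## 2 Plastic conductance-based networks and their mean field thresholds

### 2.1 The dynamical system

The state of a cell is $z=(V,R)$, where $V$ is the membrane potential and $R$ collects the auxiliary variables. The ionic current $I$ and the vector field $\Psi$ of $R$ belong to one of two families.

* **(HH)** $R\in[0,1]^m$, $I=\sum_cG_c(R)(E_c-V)$ and $\Psi_l=A_l^+(V)(1-R_l)-A_l^-(V)R_l$. The finitely many $G_c\ge0$ are Lipschitz, with $\sum_cG_c\ge g_L>0$. The rates $A_l^\pm\ge0$ are locally Lipschitz, with $\inf(A_l^++A_l^-)>0$. The original Hodgkin–Huxley model is included.
* **(FN)** $R\in\mathbb R$, $I=-b_1V(V-a)(V-1)-R$ and $\Psi=b_2(V-b_3R)$, with $b_1,b_2,b_3>0$.

For $i=1,\dots,N$, the network is given by
$$dV_i=\big[I(Z_i)+I_0+g_i(t)(E-\varrho V_i)\big]dt+\beta\,dB_i,\qquad \dot R_i=\Psi(Z_i),\tag{1}$$
$$g_i=\frac1N\sum_{j\ne i}J_{ij}s_j,\qquad s_j=k*a_j,\qquad a_j=\sigma(V_j).\tag{2}$$
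Here $Z_i=(V_i,R_i)$, $\beta>0$, and the $B_i$ are independent Brownian motions. For $\varrho>0$ the synapses are conductances with reversal potential $E/\varrho$. We also allow $\varrho=0$. The spike detector $\sigma:\mathbb R\to[0,1]$ is Lipschitz. The synaptic kernel $k$ is a $C^1$ probability density on $[0,\infty)$, with $k(0)=0$ and with $k,k'$ decaying exponentially.

Let $\Gamma$ be the projection of $\mathbb R$ onto $[0,J_{\max}]$. The plasticity rule is
$$J_{ij}=\Gamma(\phi_{ij}),\qquad \dot\phi_{ij}=\epsilon\,(\eta-\dot s_i\dot s_j),\qquad\phi_{ij}(0)=J_0.\tag{3}$$
Since $\int k'=0$, the signal $\dot s_i=k'*a_i$ is proportional to a difference of two running averages of the activity. Thus (3) is a covariance rule [20] with anti-Hebbian sign. As $N\to\infty$, we assume
$$N\eta\to\infty,\qquad \eta\log N\to0,\qquad 0<\epsilon\le\frac1{N\log N}.\tag{4}$$
There is no lower bound on $\epsilon$.

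The initial data are the states $Z_j(0)$ and the histories $a_j(t)\in[0,1]$, $t<0$. They are independent of the $B_i$, and every moment of $Z_j(0)$ is bounded uniformly in $j$ and $N$. Different cells need not be independent. Local Lipschitz continuity and the bound (6) below give a unique global strong solution.

### 2.2 The mean field equation and its two thresholds

If all weights are frozen at a value $J$, the MVFP equation is
$$\partial_tn=-\partial_V\big[(I+I_0+Js(t)(E-\varrho V))n\big]-\nabla_R\cdot(\Psi n)+\tfrac{\beta^2}2\partial_V^2n,\qquad s=k*\!\int\!\sigma n .$$
We use its integral form. Let $\mathcal A_t[g]$ be the mean of $\sigma(V(t))$ for an isolated cell which has received the conductance $g(\cdot)$ since time $-\infty$. This functional is constructed in section 3.1. Put $\mathcal B=k*\mathcal A$.

An *entire solution* is a function $s:\mathbb R\to[0,1]$ such that
$$s(t)=\mathcal B_t[Js].\tag{5}$$
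The corresponding $n$ is the law of the cell driven by $Js$. A constant solution $s^*$ is an *asynchronous state*. At least one exists, by the intermediate value theorem.

The response kernels and the dispersion function of $s^*$ are defined by
$$K_0*v=D\mathcal B[Js^*]v,\qquad K=JK_0,\qquad\Lambda(w)=1-\int_0^\infty e^{-wr}K(r)\,dr.$$
Similar functions are used for integrate-and-fire networks in [21,22]. The state is *stable* if $\Lambda$ has no zero with $\operatorname{Re}w\ge0$. It is *unstable* if $\Lambda$ has a zero with $\operatorname{Re}w>0$ and none on the imaginary axis.

We call a coupling $J$ *quiescent* if (5) has only one entire solution and this solution is stable. We call $J$ *unstable* if all its asynchronous states are unstable. Set
$$J_-=\sup\{J:\text{ every coupling in }[0,J]\text{ is quiescent}\},\qquad J_+=\inf\{J\ge0:\ J\text{ is unstable}\}.$$
Then $0<J_-\le J_+\le\infty$ (positivity is shown in section 3.1). The transition is *continuous* if $J_-=J_+<\infty$, and the common value is then denoted by $J_c$. These definitions involve neither $N$ nor the plasticity.

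### 2.3 Convergence to the critical point

Let $\tau=\epsilon\eta t$ be the slow time and let $\bar J$ be the average of the weights. The population signal is
$$y=\dot{\bar s},\qquad \bar s=\frac1N\sum_js_j.$$
It is a filtered observable of the Klimontovich variable $N^{-1}\sum_j\delta_{Z_j}$. For fixed $0<\tau_1<\tau_2$, we write $\langle\cdot\rangle$ for the average over the times $t$ such that $\tau_1\le\tau\le\tau_2$.

**Theorem 1.** *Assume (4) and $0<J_0\le J_+<J_{\max}$. The following limits hold in probability as $N\to\infty$.*

*(a) Uniformly on bounded intervals of $\tau$, one has $N^{-2}\sum_{i\ne j}(J_{ij}-\bar J)^2\to0$ and*
$$\min(J_0+\tau,J_-)-o(1)\le\bar J\le\min(J_0+\tau,J_+)+o(1).$$

*(b) If the transition is continuous, then, uniformly on bounded intervals of $\tau$,*
$$\frac1{N^2}\sum_{i\ne j}\big(J_{ij}-\min(J_0+\tau,J_c)\big)^2\to0.$$
*If $\tau_2<J_c-J_0$, then $N\langle y^2\rangle$ is bounded in probability. If $\tau_1>J_c-J_0$, then $\langle y^2\rangle/\eta\to1$.*

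*(c) Suppose in addition that (5) has only one entire solution at $J_c$, and that the zeros of its dispersion function on the imaginary axis are $\pm i\omega_c$. If $\tau_1>J_c-J_0$, then for every $r$,*
$$\eta^{-1}\langle y(\cdot)\,y(\cdot+r)\rangle\to\cos\omega_cr .$$

*(d) If instead $J_+<J_0<J_{\max}$ and every coupling in $(J_+,J_0]$ is unstable, the same statements hold for $\tau$ bounded away from $0$.*

## 3 Derivation of the slow dynamics of the weights

Constants $c,C$ may change from line to line. They never depend on $N$, $\epsilon$ or $\eta$, and $N$ is always taken large.

### 3.1 The memory of an isolated cell

Consider one cell in which the external and synaptic currents are replaced by $u_1(t)-u_2(t)V$. Fix a rectangle $\mathsf U=[-M,M]\times[-c_0,M]$, with $c_0=g_L/2$ for HH and $c_0=1$ for FN. We take $M$ so large that $(I_0+Eg,\varrho g)\in\mathsf U$ for $0\le g\le J_{\max}+1$, and we identify a conductance $g$ with this input. An input is *admissible* if $u=u^0+v$, where $u^0$ takes values in $\mathsf U$ and $\|v\|_{L^2}\le1$.

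Both families of cells have the following two properties. Two solutions of the $R$ equation driven by the same potential approach each other at a fixed exponential rate. Moreover, $|I(V,R)-I(V,R')|\le C(1+|V|)|R-R'|$.

Let $W=1+V^2$ for HH and $W=1+V^2+R^2/b_2$ for FN. For $p\ge1$, the generator satisfies $\mathcal LW^p\le(-c+C|v|)W^p+C$. Since $\int_s^t|v|\le\sqrt{t-s}$, it follows that
$$\mathbb E\big[W^p(Z(t))\,|\,\mathcal F_s\big]\le C_p\big(1+e^{-c_p(t-s)}W^p(Z(s))\big).\tag{6}$$
Here $u^0$ may be any adapted process, so (6) applies to every cell of the network.

We shall also differentiate with respect to the drift. Suppose that the drift of the vector of potentials contains a term $\sum_l\lambda_lb_l$, where each $b_l$ is a nonanticipating functional bounded by a deterministic $L^2$ function of time multiplied by $\max_i W(Z_i)^{1/2}$. For a bounded functional $X$ of the paths on a finite interval,
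$$\big|\partial_{\lambda_1}\cdots\partial_{\lambda_n}\mathbb E_\lambda X\big|\le C_n\|X\|_2\prod_{l=1}^n\Big\|\Big(\int|b_l|^2dt\Big)^{1/2}\Big\|_{2n},\tag{7}$$
with norms taken under $\mathbb P_\lambda$.

Indeed, the derivative of the Girsanov density is the Wick product of the martingales $\beta^{-1}\int b_l\cdot dB$, and (7) follows from the Hölder and Burkholder inequalities. To justify the differentiation, apply Itô's formula to $e^{\delta(t)W}$, with $\dot\delta=-C|v|\delta$ and $\delta(0)$ small. This gives $W$ an exponential moment on finite intervals, from any fixed initial state. The density between sufficiently close values of $\lambda$ therefore has moments of any prescribed order.

Write $P^u_{s,t}\sigma(z)$ for the mean of $\sigma(V(t))$ given $Z(s)=z$.

**Proposition 2.** *Let $s'\le s\le t$, $F[u]=P^u_{s,t}\sigma(z)-P^u_{s',t}\sigma(z')$ and $\Sigma=W(z)+W(z')$. There is $c>0$ such that, for all $n\ge0$ and all deterministic $u$ with values in $\mathsf U$,*
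$$|D^nF[u](v_1,\dots,v_n)|\le C_n\Sigma^{C_n}e^{-c(t-s)}\prod_l\|v_l\|_{L^2[s',t]}.$$

*Proof.* We first treat $n=0$, for all admissible inputs, by the coupling method of [23]. By (6) and the Markov property we may take $s'=s=0$. Put
$$\mathsf d(z,z')=\min\big(1,A|R-R'|W(z)^{1/2}\big)\ \text{ if }V=V',\qquad \mathsf d(z,z')=1\ \text{ otherwise}.$$
The constant $A$ and a step length $\ell$ will be chosen large, in this order.

Given the solution $Z$ starting from $z$, set $\tilde V(t)=V(t)+(V'-V(0))(1-t)_+$. Let $\tilde R$ solve the $R$ equation driven by $\tilde V$, starting from $R'$. Then $\tilde Z$ solves the cell equation from $z'$ with an additional drift $b$. Its relative entropy $H$ with respect to the true law is at most $(2\beta^2)^{-1}\mathbb E\int b^2$. Couple $\tilde Z$ maximally on $[0,\ell]$ with a true solution $Z'$.

Denote by $\mathsf d_\ell,\Sigma_\ell$ the values at $(Z(\ell),Z'(\ell))$. By (6), $\mathbb E\Sigma_\ell\le C_*+\Sigma/2$, with $C_*$ independent of large $\ell$. There are three cases.

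* If $\mathsf d<1$, then $|b(t)|\le Ce^{-ct}|R-R'|W(Z(t))^{1/2}$, so $H\le C(\mathsf d/A)^2$. By Pinsker's inequality, $\mathbb E\mathsf d_\ell\le(C/A+Ce^{-c\ell})\mathsf d\le\mathsf d/4$.
* If $\mathsf d=1$ and $\Sigma\le4C_*$, then $H\le C$ uniformly in $\ell$. The coupling succeeds with probability at least $\frac12e^{-H}\ge p_0>0$. Hence $\mathbb E\mathsf d_\ell\le1-p_0+CAe^{-c\ell}\le1-p_0/2$.
* If $\mathsf d=1$ and $\Sigma>4C_*$, then $\mathbb E\Sigma_\ell\le\frac34\Sigma$.

For small $\delta>0$, the Cauchy–Schwarz inequality shows in each case that the mean of $\sqrt{\mathsf d(1+\delta\Sigma)}$ contracts by a fixed factor less than $1$. Iterate, and use $|\sigma(V)-\sigma(V')|\le\mathsf d$. An incomplete step can be placed first and handled by (6). This proves the case $n=0$.

Now let $\|v\|_{L^2}=1$ and $\varphi(\lambda)=F[u+\lambda v]$ for $|\lambda|\le1$. We have just bounded $\varphi$. By (6) and (7), $|\varphi^{(2n)}|\le C_n\Sigma^{n}$. The interpolation inequality
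$$\|\varphi^{(n)}\|_\infty^2\le C_n\|\varphi\|_\infty\big(\|\varphi\|_\infty+\|\varphi^{(2n)}\|_\infty\big)$$
and polarization complete the proof. ∎

In particular, $\mathcal A_t[u]=\lim_{s\to-\infty}P^u_{s,t}\sigma(z)$ exists and does not depend on $z$. Define
$$\|v\|_t^2=\int_0^\infty e^{-\gamma r}|v(t-r)|^2dr .$$
Writing the limit as a telescoping series, we obtain, for small $\gamma>0$,
$$|D^n\mathcal A_t[u](v_1,\dots,v_n)|+|D^n\mathcal B_t[u](v_1,\dots,v_n)|\le C\prod_l\|v_l\|_t,\qquad1\le n\le8.\tag{8}$$
We fix $\gamma$ so that (8) also holds with $2\gamma$ in place of $\gamma$.

Several facts follow from (8). By translation invariance, $\frac d{dt}\mathcal B_t[u]=D\mathcal B_t[u]\dot u$ for Lipschitz $u$. The kernel $K_0$ lies in $L^2(e^{2\gamma r}dr)$ and depends continuously on $Js^*$. Thus $\Lambda$ is analytic for $\operatorname{Re}w>-\gamma$, and tends to $1$ at infinity in $\operatorname{Re}w\ge-\gamma/2$. Finally, for small $J$, the right side of (5) is a contraction in the uniform norm and $\|K\|_{L^1}<1$. Hence $J_->0$.

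### 3.2 Pair correlations in an arbitrary collective state

For negative times we set $\phi_{ij}=J_0$, so that $g_i$ is defined on all of $\mathbb R$. In this section and the next, we allow a deterministic stimulus $h(t)\in[0,1]$, with $|\dot h|\le1$, to be added to every $g_i$. Constants do not depend on $h$. Define
$$\xi_i(t)=a_i(t)-\mathcal A_t[g_i].$$
The functional $\mathcal A_t$ is evaluated here on the random input that the cell actually received.

Let $T=\lceil C_0\log N\rceil$, with $C_0$ large. Call a time $t_0\ge0$ *regular* if $\max_iW(Z_i(t_0))\le N$, and write $\mathbb E_0$ for expectation given $\mathcal F_{t_0}$. By (6), any fixed time is regular with probability $1-O(1/N)$. If $t_0$ is regular, the finitely many conditional moments of $W$ that we need are bounded after $t_0+T$.

**Lemma 3.** *If $t_0$ is regular, $i\ne j$ and $t,t'\ge t_0+2T$, then*
$$|\mathbb E_0\,\xi_i(t)\xi_j(t')|\le C(1+|t-t'|)^2/N .$$

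*Proof.* We use a dynamical form of the cavity method [24]. By Proposition 2, up to a bounded error whose conditional $L^1$ norm is $O(1/N)$, the variable $\xi_i(t)$ is the sum over $0\le n<T$ of
$$\xi_i^n=P^{g_i}_{t-n,t}\sigma(Z_i(t-n))-P^{g_i}_{t-n-1,t}\sigma(Z_i(t-n-1)).$$
Decompose $\xi_j(t')$ in the same way. Put $r=\min(t-n-1,t'-n'-1)$ and $\ell=\max(t,t')-r$, so that $1\le\ell\le1+|t-t'|+n+n'$. It suffices to prove
$$|\mathbb E_0\,\xi_i^n\xi_j^{n'}|\le Ce^{-c(n+n')}\ell^2/N.\tag{9}$$

After time $r$, let
$$\hat g_i=h+\frac1N\sum_{l\ne i,j}J_{il}(r)s_l,$$
and define $\hat g_j$ likewise. The weights move at speed $O(\epsilon)$. Hence $g_i-\hat g_i$ and $g_j-\hat g_j$ have norm $O(\ell^{3/2}/N)$ in $L^2[r,r+\ell]$.

Replace $g_i,g_j$ by $\hat g_i,\hat g_j$ in the superscripts of $P$, and call the resulting product $X=\hat\xi_i^n\hat\xi_j^{n'}$. Then make the same replacement in the equations of cells $i$ and $j$ after time $r$. By Proposition 2 and by (7), respectively, each replacement changes the expectation by at most the right side of (9). In these and the following modifications the inputs stay in $\mathsf U$. So (6) remains valid, and $\|X\|_2\le Ce^{-c(n+n')}$.

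Next, in the equation of each cell $l\ne i,j$ after time $r$, multiply the term $J_{li}s_i/N$ by $\lambda\in[0,1]$ and the term $J_{lj}s_j/N$ by $\lambda'\in[0,1]$. Let $\Phi(\lambda,\lambda')$ be the conditional expectation of $X$ in this system.

When $\lambda=0$, the cells other than $i$ form a closed system after time $r$. Condition on $\mathcal F_r$ and on their Brownian motions. Then $\hat g_i$ and $\hat\xi_j^{n'}$ are known, and cell $i$ is an isolated cell with a given input. By its Markov property, $\hat\xi_i^n$ has mean zero. Thus $\Phi(0,\lambda')=0$, and by symmetry $\Phi(\lambda,0)=0$. Therefore
$$\Phi(1,1)=\int_0^1\!\!\int_0^1\partial_\lambda\partial_{\lambda'}\Phi\;d\lambda\,d\lambda' .$$
Each of the two drift perturbations satisfies $|b|^2\le CN^{-2}\sum_lW(Z_l)$. By (7), the integrand is at most $Ce^{-c(n+n')}\ell/N$, which proves (9). ∎

### 3.3 An equation for the population signal

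For vectors and matrices, put
$$|v|_N^2=\frac1N\sum_iv_i^2,\qquad |M|_N^2=\frac1{N^2}\sum_{i\ne j}M_{ij}^2.$$
A bar denotes an average over cells. We compare the weights with a single process:
$$L(t)=\epsilon\int_0^ty^2,\qquad\phi(t)=J_0+\epsilon\eta t-L(t),\qquad J(t)=\Gamma(\phi(t)),\qquad\Delta=|(\phi_{ij}-\phi)|_N.\tag{10}$$
For $t<0$ we set $\phi=J_0$. Since $s_i=\mathcal B[g_i]+k*\xi_i$, we have
$$\dot s_i=\mu_i+\zeta_i,\qquad\mu_i(t)=D\mathcal B_t[g_i]\dot g_i,\qquad\zeta_i=k'*\xi_i .$$
Put $d_i=\mu_i-y$. The processes $y,\mu_i,\zeta_i,d_i$ are uniformly bounded. Finally, let $\Delta_{ij}=J_{ij}-J$ for $i\neq j$, and $\Delta_{ii}=0$.

Call a nonnegative, uniformly bounded, adapted process $\nu$ a *noise term* if, for some fixed integer $q$,
$$\mathbb E_0\,\nu(t)^2\le C/N\quad\text{whenever $t_0$ is regular and }t\ge t_0+qT .$$
It suffices to check this at $t=t_0+qT$ and then increase $q$ by one. Indeed, any time after $t_0+T$ is regular with conditional probability $1-O(1/N)$.

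Sums of noise terms are noise terms, and so is $t\mapsto\|\nu\|_t$. For fixed $\tau_*$ and $t_*=\tau_*/(\epsilon\eta)$,
$$\mathbb E\,\epsilon\int_0^{t_*}\nu^2\le C\epsilon T+\frac C{N\eta}\le\frac{C'}{N\eta}\to0.\tag{11}$$

By Lemma 3, $\mathbb E_0(N^{-1}\sum_jc_j\xi_j(t))^2\le C/N$ for $t\ge t_0+2T$ and bounded $\mathcal F_{t_0}$-measurable $c_j$. Moreover, $\Delta_{ij}$ changes by $O(1/N)$ in a time $O(T)$. Truncating the exponential kernels at $T$, we find that the following are noise terms:
$$|k*\bar\xi|,\qquad|\bar\zeta|,\qquad\Big(\frac1N\sum_i\Big\|\frac1N\sum_j\Delta_{ij}(t)\zeta_j\Big\|_t^2\Big)^{1/2}.\tag{12}$$

**Lemma 4.** *There are $\Delta_0>0$ and a noise term $\nu$ with the following property. Suppose that $\Delta\le\Delta_0$ up to time $t$, and put $g(r)=J(t)\bar s(r)+h(r)$. Then*
$$|\bar s(t)-\mathcal B_t[g]|\le C\Delta(t)+\nu(t),\tag{13}$$
$$|d(t)|_N+|y(t)-D\mathcal B_t[g]\dot g|\le C\Delta(t)\big(\|y\|_t+\|\dot h\|_t\big)+\nu(t).\tag{14}$$

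*Proof.* For $t<0$, take $\nu$ equal to a large constant. Let $t\ge0$ and $r\le t$. Up to errors $O((1+t-r)/N)$,
$$g_i(r)-g(r)=\frac1N\sum_j\Delta_{ij}(t)s_j(r),\qquad\dot g_i(r)-\dot g(r)=\frac1N\sum_j\Delta_{ij}(t)(y+d_j+\zeta_j)(r).$$
Also $|(\Delta_{ij})|_N\le\Delta$. Averaging $s_i=\mathcal B[g_i]+k*\xi_i$ and using (8) gives (13).

Let $\|\cdot\|'_t$ denote the norm with exponent $2\gamma$. By (8),
$$|\mu_i(t)-D\mathcal B_t[g]\dot g|\le C\|\dot g_i-\dot g\|'_t+C\|g_i-g\|'_t\,\|\dot g\|'_t .$$
Put $U=\|y\|'_t+\|\dot h\|'_t$ and $\mathcal E=(\||d|_N\|'_t)^2$. Take the quadratic mean over $i$, apply the Cauchy–Schwarz inequality in $j$, and use (12) and $y=\bar\mu+\bar\zeta$. This bounds the left side of (14) by
$$C\Delta(t)\big(\mathcal E^{1/2}+U\big)+\nu_0,$$
where $\nu_0$ is a noise term. For small $\Delta_0$, it follows that
$$\dot{\mathcal E}=-2\gamma\mathcal E+|d|_N^2\le-\gamma\mathcal E+CU^2+C\nu_0^2 .$$
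Integration and Fubini's theorem give
$$\mathcal E(t)^{1/2}\le C\big(e^{-\gamma t/2}+\|y\|_t+\|\dot h\|_t+\|\nu_0\|_t\big).$$
The first and last terms are noise terms, and (14) follows. ∎

Let $s^*$ be an asynchronous state for some $J'\in[0,J_{\max}]$, with kernels $K_0$ and $K$. Combining (14) with (8), we obtain
$$|y-K*y-K_0*\dot h|(t)\le C\varkappa(t)\big(\|y\|_t+\|\dot h\|_t\big)+\nu(t),\tag{15}$$
where
$$\varkappa(t)=\Delta(t)+|J(t)-J'|+\|\bar s-s^*\|_t+\|h\|_t.$$
From now on $h=0$, except in the proof of Lemma 7.

### 3.4 The weights stay together

Fix $\tau_*\ge\tau_2$. Let $\theta$ be the first time at which $\Delta=\Delta_0/2$, or $\phi=0$, or $t=t_*$. By (10), $L(\theta)\le J_0+\tau_*$. With $Y(t)=y(t)^2+\|y\|_t^2$, this gives
$$\epsilon\int_0^\theta Y\le C.\tag{16}$$

**Lemma 5.** *$\sup_{t\le\theta}\Delta(t)\to0$ in probability.*

*Proof.* We have
$$\phi-\phi_{ij}=\epsilon\int_0^t\zeta_i\zeta_j+\epsilon\int_0^t(\zeta_i\mu_j+\mu_i\zeta_j)+\epsilon\int_0^t(\mu_i\mu_j-y^2).$$
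We treat the three terms in turn.

Let $Q_{ij}(t)$ be the first term, and let $X_n$ be the increment of the matrix $Q$ over $[nT,(n+1)T]$. For $n\ge3$, Lemma 3 gives
$$\mathbb E\,\big|\mathbb E[X_n|\mathcal F_{(n-3)T}]\big|_N\le C\epsilon T/N.$$
Along each residue class of $n$ modulo $4$, the variables $X_n-\mathbb E[X_n|\mathcal F_{(n-3)T}]$ are martingale differences of norm $O(\epsilon T)$. By Doob's inequality and (4),
$$\mathbb E\sup_{t\le t_*}|Q(t)|_N\le C\Big(\epsilon T+\frac1{N\eta}+\sqrt{\epsilon T/\eta}\Big)\to0 .$$
The diagonal entries of $Q$ are $O(1/\eta)=o(N)$. Hence $N^{-1}\sup_t\|Q(t)\|_{\rm op}\to0$ in probability.

For the second term, $Q$ is the Gram matrix of the functions $\sqrt\epsilon\,\zeta_i$. Therefore
$$\Big|\Big(\epsilon\int_0^t\zeta_i\mu_j\Big)\Big|_N^2\le\frac{\|Q(t)\|_{\rm op}}N\;\epsilon\int_0^t|\mu|_N^2 .$$
By (14), $|\mu|_N^2\le C(Y+\nu^2)$. So (11) and (16) show that this term also tends to $0$, uniformly for $t\le\theta$.

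For the third term, (14) gives
$$|(\mu_i\mu_j-y^2)|_N\le2|y||d|_N+|d|_N^2\le C\big(\Delta Y+\nu\sqrt Y+\nu^2\big).$$
Altogether, $\Delta(t)\le o(1)+C\epsilon\int_0^t\Delta Y$, uniformly for $t\le\theta$. Gronwall's inequality and (16) finish the proof. ∎

We may therefore replace $\Delta_0/2$, in the definition of $\theta$, by a sequence $\Delta_N\to0$ chosen so that $\Delta(\theta)<\Delta_N$ with probability tending to $1$.

### 3.5 Quiescent couplings

Let $\mathcal J\subset[0,J_{\max}]$ be a compact set of couplings $J'$ for each of which (5) has only one entire solution $s^*(J')$. By uniqueness, $s^*$ is continuous on $\mathcal J$. For every $\kappa>0$ there is $C_\kappa$ such that
$$\|s-s^*(J')\|_t\le\kappa+C_\kappa\|s-\mathcal B[J's]\|_t$$
for all $J'\in\mathcal J$ and all $s$ with values in $[0,1]$ and Lipschitz constant at most $\|k'\|_{L^1}$. Otherwise the Arzelà–Ascoli theorem would give a solution of (5) on a left half-line, different from $s^*$. By (8) and Picard iteration, it would extend to a second entire solution.

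Apply this to $\bar s$, and use (13) and (15). With the noise term $\nu_1(t)=\nu(t)+\|\nu\|_t+1/N$, we get, for $t\le\theta$ and $J'\in\mathcal J$,
$$|y-K*y|(t)\le\big(C\kappa+C_\kappa\Delta_N+C_\kappa|J(t)-J'|\big)\|y\|_t+C_\kappa\nu_1(t).\tag{17}$$

**Lemma 6.** *If $0<J^\flat<J_-$, then*
$$\mathbb E\,\epsilon\int_0^\theta y^2\,\mathbf 1\{\phi\le J^\flat\}\,dt\le \frac C{N\eta}.$$

*Proof.* Take $\mathcal J=[0,J^\flat]$. By compactness, there is $\gamma'\in(0,\gamma/2]$ such that $1/\Lambda$ is bounded and analytic for $\operatorname{Re}w>-\gamma'$, uniformly on $\mathcal J$. By the Paley–Wiener theorem, $1-K*$ has a bounded causal inverse on $L^2(e^{\gamma'r}dr)$. Thus
$$\int_{-\infty}^te^{-\gamma'(t-r)}y^2\,dr\le C\int_{-\infty}^te^{-\gamma'(t-r)}(y-K*y)^2dr .$$

Let $t\le\theta$ with $\phi(t)\le J^\flat$, and choose $J'=J(t)$. Insert (17) on the right, noting that $|J(r)-J'|\le C\epsilon(t-r)$. For small fixed $\kappa$ and large $N$, the term $(C\kappa+C_\kappa\Delta_N)\|y\|_r$ is absorbed by the left side. Since $|y(t)|\le C\|y\|_t+\nu(t)$ by (14), we obtain
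$$y(t)^2\le C\nu_1(t)^2+C\int_{-\infty}^te^{-\gamma'(t-r)}\nu_1(r)^2dr .$$
Integrate in $t$ and use (11). ∎

### 3.6 Unstable couplings

**Lemma 7.** *Let $J^\sharp<J_{\max}$ be unstable. For all sufficiently small $\delta>0$,*
$$\mathbb E\,\epsilon\eta\int_0^\theta\mathbf 1\{|\phi-J^\sharp|\le\delta\}\,dt\le C_\delta\,\eta\log N .$$

*Proof.* **Step 1: the bounded linear response is not causal.** Since $\Lambda(0)\neq0$, the asynchronous states at $J^\sharp$ are simple roots of the stationary equation. So there are finitely many of them. Denote them by $s^l$, with kernels $K_0^l,K^l$ and dispersion functions $\Lambda_l$.

Choose $\gamma'\in(0,\gamma/2]$ so that every $\Lambda_l$ is bounded away from $0$ on the strip $|\operatorname{Re}w|\le\gamma'$. There, $1/\Lambda_l-1$ is the two-sided Laplace transform of a kernel $\mathcal R_l$ with $e^{\gamma'|r|}\mathcal R_l\in L^2(\mathbb R)$. The operator $1+\mathcal R_l*$ inverts $1-K^l*$ on bounded functions, and it is bounded for the norm
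$$\|v\|_\circ^2=\int_{\mathbb R}e^{-\gamma'|r|}v(r)^2dr .$$

Pick a zero $w_l$ of each $\Lambda_l$ with positive real part. Take a smooth $\psi\ge0$, supported in $[0,1]$, whose Laplace transform $\hat\psi$ vanishes at none of the $w_l$. A narrow bump will do. The bounded function
$$\chi_l=(1+\mathcal R_l*)\,K_0^l*\dot\psi$$
solves $\chi_l-K^l*\chi_l=K_0^l*\dot\psi$. If it vanished for negative times, the Laplace transform of this equation at $w_l$ would read $0=w_l\hat\psi(w_l)/J^\sharp$, which is false. Hence
$$c_1=\min_l\|\chi_l\mathbf 1_{r<0}\|_\circ>0 .$$

**Step 2: a quiet network follows this response.** Condition on $\mathcal F_{t_0}$, on the event that $t_0<\theta$, that $t_0$ is regular, and that $|\phi(t_0)-J^\sharp|\le\delta$. Let $q$ be the integer attached to the noise term $\nu$, and put $S=(2/\gamma')\log N$. Move the origin of time to $t_0+qT+2S$.

For fixed $\lambda\ge0$, let $\mathbb P^\lambda$ be the conditional law of the network with stimulus $h=\lambda N^{-1/2}\psi$. On $[-2S,S]$ we have $\Delta=o(1)$ and $|J-J^\sharp|\le2\delta$, so Lemma 4 applies there. Define the events
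$$\mathcal Q=\Big\{\int_{-2S}^Sy^2\le\delta^2\Big\},\qquad\mathcal N=\Big\{\int_{-2S}^S\nu^2\le\delta^2,\ \ \|\nu\mathbf 1_{[-S,S]}\|_\circ\le C_1N^{-1/2}\Big\}.$$
By Markov's inequality, $\mathbb P^\lambda(\mathcal N)\ge9/10$ for large $N$, with $C_1$ independent of $\lambda$ and $\delta$.

On $\mathcal Q\cap\mathcal N$, the definition of $\mathcal Q$ and (13) give
$$\|y\|_r+\|\bar s-\mathcal B[J^\sharp\bar s]\|_r\le C\delta\qquad(|r|\le S).$$
Hardy's inequality gives $\|\bar s-\bar s(r)\|_r\le(2/\gamma)\|y\|_r$. Thus the number $\bar s(r)$ solves the stationary equation up to $O(\delta)$, and lies within $O(\delta)$ of some $s^l$. By continuity, $l$ does not depend on $r$.

For this state, $\varkappa\le C\delta$ on $[-S,S]$ in (15). Outside that interval, the left side of (15) is bounded. Applying $1+\mathcal R_l*$ yields
$$\|y-\lambda N^{-1/2}\chi_l\|_\circ\le C\delta\big(\|y\|_\circ+\lambda N^{-1/2}\big)+CN^{-1/2}+Ce^{-\gamma'S/2}.$$
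For small $\delta$, we conclude that on $\mathcal Q\cap\mathcal N$,
$$\|N^{1/2}y-\lambda\chi_l\|_\circ\le\tfrac12c_1\lambda+C_2.\tag{18}$$
Neither $C_2$ nor the required smallness of $\delta$ depends on $\lambda$.

**Step 3: comparison of the two networks.** Put $X=N^{1/2}\|y\mathbf 1_{r<0}\|_\circ$ and fix $\lambda=5C_2/c_1$. By (18), on $\mathcal Q\cap\mathcal N$ we have $X\le C_2$ under $\mathbb P^0$, and $X\ge\frac32C_2$ under $\mathbb P^\lambda$. But $X$ has the same law under both measures, because the stimulus starts at time $0$. Hence $\mathbb P^0(\mathcal Q)+\mathbb P^\lambda(\mathcal Q)\le6/5$, and one of the two measures gives $\mathcal Q^c$ probability at least $2/5$.

By Girsanov's theorem and (6), the relative entropy of $\mathbb P^\lambda$ with respect to $\mathbb P^0$ satisfies $H\le CN\int h^2\le C\lambda^2$. The entropy inequality gives
$$\mathbb P^\lambda(\mathcal Q^c)\log\frac1{\mathbb P^0(\mathcal Q^c)}\le H+\log2.$$
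In either case, $\mathbb P^0(\mathcal Q^c)\ge c$.

Return to the original time and put $S'=qT+3S=O(\log N)$. On the event considered in Step 2, we have proved
$$\mathbb E_0\int_{t_0}^{t_0+S'}y^2\ge c\delta^2.$$
Integrate over $t_0$ and take expectations. The mean Lebesgue measure of the set of such times $t_0$ is at most
$$\frac{S'}{c\delta^2}\,\mathbb E\int_0^{\theta+S'}y^2\le\frac{C_\delta\log N}\epsilon ,$$
by (16). The times which are not regular have mean measure $O(t_*/N)$. Multiplying by $\epsilon\eta$ and using $1/N\le\eta$ gives the claim. ∎

### 3.7 Proof of Theorem 1

Regard $\phi=J_0+\tau-L$ as a function of $\tau$, stopped at $\theta$. All statements below hold with probability tending to $1$.

**Part (a).** Since $L$ is nondecreasing, $\phi$ rises at speed at most $1$. In particular $\phi\le J_0+\tau$. Take an unstable $J^\sharp\ge J_+$, as close to $J_+$ as desired. To reach $J^\sharp+\delta$, the process would have to spend a slow time at least $\delta$ in $[J^\sharp,J^\sharp+\delta]$. Lemma 7 and (4) exclude this. So $\phi\le J_++o(1)$.

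Next let $J^\flat<J_-$, and suppose that $\phi(\tau)<J^\flat$. Let $\tau'$ be the last earlier time at which $\phi\ge J^\flat$, or $0$ if there is none. By Lemma 6,
$$\phi(\tau)\ge\phi(\tau')+\tau-\tau'-o(1)\ge\min(J_0+\tau,J^\flat)-o(1),$$
uniformly in $\tau$. Let $J^\flat$ increase to $J_-$.

It follows that $\phi$ stays in $(0,J_{\max})$. Therefore $J=\phi$, and $\theta=t_*$ by Lemma 5. Since $|(J_{ij}-J)|_N\le\Delta\to0$, part (a) is proved.

**Part (b).** The convergence of the weights follows from (a). By (10),
$$\frac{\langle y^2\rangle}\eta=\frac{L(\tau_2)-L(\tau_1)}{\tau_2-\tau_1}=1-\frac{\phi(\tau_2)-\phi(\tau_1)}{\tau_2-\tau_1}.$$
If $\tau_2<J_c-J_0$, this is $O(1/(N\eta))$ in probability, by Lemma 6. If $\tau_1>J_c-J_0$, it tends to $1$.

**Part (c).** Let $y_1$ equal $y$ on the averaging interval and $0$ elsewhere. By (b), $\epsilon\|y_1\|_{L^2}^2\to\tau_2-\tau_1$. Apply (17) with $\mathcal J=\{J_c\}$, and use (11) and (16). The truncation of $y$ contributes $O(1)$ in $L^2$, since $K$ has an exponential moment. Thus
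$$\epsilon\|y_1-K*y_1\|_{L^2}^2\le C\kappa^2+o(1)$$
for every $\kappa>0$.

Let $\pi_N$ be the power spectrum of $y_1$, normalized to a probability measure. By Plancherel's theorem, $\int|\Lambda(i\omega)|^2\pi_N(d\omega)\to0$. Now $|\Lambda(i\omega)|$ is bounded below outside any neighborhood of $\pm\omega_c$, and $\pi_N$ is symmetric. Hence $\pi_N\to\frac12(\delta_{\omega_c}+\delta_{-\omega_c})$. Taking Fourier transforms gives (c).

**Part (d).** For small $\delta'>0$, cover $[J_++\delta',J_0]$ by finitely many intervals from Lemma 7. The process cannot cross upward through the interval around $J_0$, and it spends a slow time $o(1)$ in their union. So it reaches $J_++\delta'$ in a slow time $o(1)$. The preceding arguments then apply, with $J^\sharp=J_++\delta'$. ∎

## 4 Application to networks with slow inhibitory synapses

We now show that the hypotheses of Theorem 1(b,c) hold on an open set of parameters, under a condition which involves a single cell.

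Let $f(I)=\mathcal A[(I,0)]$ be the stationary mean activity of an isolated cell under a constant applied current $I$. It is smooth, by Proposition 2. We call $f$ *sigmoidal* if, for some $I^*$,
$$f'''(I^*)<0\qquad\text{and}\qquad-\tfrac18f'(I^*)<f'(I)\le f'(I^*)\quad\text{for all }I .$$
Every increasing curve with a nondegenerate steepest point qualifies. The simplest explicit example is a passive membrane with $\sigma$ a Gaussian distribution function, for which $f$ is again a Gaussian distribution function.

**Theorem 8.** *Consider an HH or FN cell with sigmoidal $f$. Put $J^0=8/f'(I^*)$ and $I_0^*=I^*+J^0f(I^*)$. Take $E=-1$ and $k(t)=\frac12\alpha^3t^2e^{-\alpha t}$. There is $\delta>0$ such that, if*
$$|I_0-I_0^*|<\delta,\qquad 0\le\varrho<\delta,\qquad 0<\alpha<\delta,$$
*then the transition is continuous and the additional hypotheses of Theorem 1(c) hold. Moreover, $J_c\to J^0$ and $\omega_c/\alpha\to\sqrt3$ as $(I_0,\varrho,\alpha)\to(I_0^*,0,0)$.*

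The proof occupies the rest of this section.

### 4.1 Reduction to three dimensions

Let $p=(J,I_0,\varrho)$, with $J$ bounded. Every entire solution of (5) is the last component of a solution $x:\mathbb R\to[0,1]^3$ of
$$\dot x=\alpha\big(\mathcal A_t[u]-x_1,\ x_1-x_2,\ x_2-x_3\big),\qquad u=(I_0-Jx_3,\ \varrho Jx_3).\tag{19}$$
We reduce this system as is done for equations with small delays [25]. In $u$, replace $x_3$ by a smooth compactly supported function equal to $x_3$ on $[-1,2]$. For small $|\varrho|$, the input then stays in a fixed rectangle $\mathsf U$.

The bounds (8) for $\mathcal A$ hold with $\gamma$ and $C$ independent of $\alpha$. Put $\gamma'=\gamma/20$. For $1\le n\le8$, a bound $|v(t)|\le e^{n\gamma'|t|}$ on $t\le0$ implies $\|v\|_t\le Ce^{n\gamma'|t|}$ there.

Prescribe $x(0)=x^0$ in a bounded set, and write (19) as an integral equation on $(-\infty,0]$. In the norm $\sup_{t\le0}e^{\gamma't}|x(t)|$, its right side is a contraction with constant $O(\alpha)$. So there is a unique solution. Let $H_\alpha(x^0,p)$ be the corresponding value of $\mathcal A_0[u]$.

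Differentiate the Picard iterates $n\le7$ times in $(x^0,p)$. The highest derivative enters linearly, through an operator of norm $O(\alpha)$ for the weight $e^{n\gamma't}$. The other terms are controlled by (8) and by derivatives of lower order. By induction on $n$, the $n$th derivatives are at most $C_ne^{n\gamma'|t|}$, uniformly in the iterate and in small $\alpha$. Thus $H_\alpha$ is bounded in $C^{6,1}$.

Also, $H_\alpha-H_0=O(\alpha)$, where $H_0$ is the value of $\mathcal A$ on the constant input determined by $x^0$. Hence $H_\alpha\to H_0$ in $C^6$. By uniqueness and translation invariance, every entire solution of (19) in the cube satisfies, in the time variable $\alpha t$,
$$x'=\big(H_\alpha(x,p)-x_1,\ x_1-x_2,\ x_2-x_3\big).\tag{20}$$

### 4.2 The limiting system

At $(I_0,\varrho,\alpha)=(I_0^*,0,0)$, we have $H_0=f(I_0^*-Jx_3)$. For $0\le J\le J^0$, the inequality $1+Jf'>0$ shows that the equilibrium $(s^*,s^*,s^*)$ is unique. The variable $q=x_3-s^*$ obeys
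$$q'''+3q''+3q'+F(q)=0,\qquad F(q)=q+f(I_0^*-Js^*)-f(I_0^*-Js^*-Jq).$$
The sigmoidal condition gives $0<F(q)/q<9$ for $q\ne0$. The upper bound is strict even at $J=J^0$, because then $I_0^*-Js^*=I^*$ and $f'''(I^*)<0$.

We use a Lyapunov function of Lur'e type,
$$\mathcal V=3q''^2+9q'q''+9qq''+18q'^2+27qq'+\tfrac{27}2q^2+9\int_0^qF .$$
Direct differentiation gives
$$\mathcal V'=-(F+3q'')^2-F\,(9q-F).$$
Along a bounded entire solution, $F(9q-F)$ is therefore integrable. The derivatives of $q$ up to order three are bounded, so $q,q',q''\to0$ at $\pm\infty$. Then $\mathcal V$ vanishes at both ends, which forces $q\equiv0$. Thus, for every $J\in[0,J^0]$, the equilibrium is the only entire orbit in the cube.

Its eigenvalues $v$ solve
$$(1+v)^3+\mathcal G(J)=0,\qquad\mathcal G(J)=Jf'(I_0^*-Js^*).\tag{21}$$
For $J<J^0$ we have $-1<\mathcal G<8$, and all roots have negative real part. At $J^0$ the roots are $-3$ and $\pm i\sqrt3$. Since $f''(I^*)=0$, we have $\mathcal G'(J^0)=f'(I^*)>0$, so the complex pair crosses the imaginary axis transversally.

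At $J^0$,
$$F=9q+bq^3+O(q^4),\qquad b=(J^0)^3f'''(I^*)/6<0.$$
There is no quadratic term. Writing $q=A+\bar A+\cdots$, the Hopf normal form is
$$A'=i\sqrt3A-\frac{b}{(1+i\sqrt3)^2}\,A|A|^2+O(|A|^4).$$
The cubic coefficient has real part $b/8<0$. The bifurcation is therefore nondegenerate and supercritical.

### 4.3 Persistence of the continuous transition

A nondegenerate supercritical Hopf bifurcation persists under $C^6$-small perturbations of the family, in a fixed neighborhood of the bifurcation point [26]. So (20) has a Hopf point $J_c$ near $J^0$. Entire orbits in that neighborhood lie on the center manifold. There, in normal form coordinates,
$$(|A|^2)'\le2\operatorname{Re}v(J)\,|A|^2-c|A|^4.$$
For $J\le J_c$ near $J^0$, the equilibrium is therefore the only entire orbit in the neighborhood. For $J$ bounded away from $J^0$ from below, the same local conclusion follows from uniform linear stability.

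A limit of entire orbits of (20) in the cube is an entire orbit of the limiting system. By section 4.2 and compactness, for small $\delta$ and all $J\le J_c$, every such orbit stays in these neighborhoods. Hence (5) has only one entire solution for every $J\in[0,J_c]$. The asynchronous state also remains unique slightly beyond $J_c$, since the stationary equation has a strictly positive derivative.

It remains to locate the zeros of $\Lambda$. Let $\hat\chi$ be the Laplace transform of the kernel of $D\mathcal A$ with respect to the conductance, at the asynchronous state. It is analytic and uniformly bounded for $\operatorname{Re}w>-\gamma/4$, and $\hat\chi(0)=-f'(I_0-Js^*)$ when $\varrho=0$. The equation $\Lambda(\alpha v)=0$ reads
$$(1+v)^3=J\hat\chi(\alpha v).\tag{22}$$
Its roots with $\operatorname{Re}v\ge0$ are bounded. By Rouché's theorem, its roots in a large fixed disc are close to the three roots of (21). This proves stability for $J$ bounded away from $J^0$ from below.

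Near $J^0$, these three roots are distinct. For each of them, $e^{\alpha vt}\big((1+v)^2,\,1+v,\,1\big)$ solves the linearization of (19). By uniqueness for the linearized integral equation, $v$ is an eigenvalue of (20). Thus the three roots of (22) are exactly the three eigenvalues.

The asynchronous state is consequently stable for $J<J_c$ and unstable for $J$ slightly above $J_c$. At $J_c$, the function $\Lambda$ has exactly one pair of imaginary zeros, close to $\pm i\alpha\sqrt3$. Therefore $J_-=J_+=J_c$, and Theorem 8 is proved. ∎

## 5 Conclusion

We have connected the bifurcation diagram of the MVFP equation to the long-time behavior of a finite plastic network of conductance-based neurons. Under the separation of scales (4), a rule which sees only two cells at a time finds a continuous collective transition and holds the network there. The population signal then has size $\sqrt\eta$. This tends to zero, yet it is much larger than the size $N^{-1/2}$ usually invoked to close the Klimontovich hierarchy. Under the hypotheses of Theorem 1(c), its spectrum concentrates at the critical frequency.

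Several restrictions remain. We considered one population with equal initial weights. Continuity of the transition is a property of the deterministic equation, and we proved it only in the setting of Theorem 8. We have not checked the sigmoidal condition for the squid axon parameters. When $J_-<J_+$, Theorem 1 confines the weights between the two thresholds without describing their motion there. Finally, criticality here means convergence to a bifurcation point, together with the fluctuation properties stated in Theorem 1. No claim is made about avalanche statistics.
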